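# Sharp limits on the resolution of Fourier extensions of arbitrary length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier extension approximates a function on $[-1,1]$ by $N$ consecutive Fourier modes on $[-T,T]$, usually through a singular value decomposition truncated at a cutoff $\tau$. Short extensions are attractive because they need close to two modes per wavelength. We determine how close. Consider bandlimited functions of unit energy with up to $\omega$ wavelengths in $[-1,1]$, known on the whole interval or sampled at a fixed factor above the Nyquist rate. Let $\tau\to0$ with $\log(1/\tau)=o(\omega)$. For $0<\alpha<1$, the smallest $N$ for which some $T$ gives a worst-case residual of at most $\tau^\alpha$ is
$$2\omega+(c_\alpha+o(1))\sqrt{\omega\log(1/\tau)}.$$
The constant $c_\alpha$ is explicit, and so is the optimal $T$ to leading order. The lower bound applies to every solver whose coefficients have norm at most $\tau^{\alpha-1}$. The square root is the price of using consecutive frequencies. For every fixed $T>1$, we construct a set of at most $2\omega+\frac{2}{\pi^2}\log(1/\tau)\log\omega+O(\log(1/\tau))$ modes that reaches a residual $O(\tau)$ with bounded coefficients. The constant $2/\pi^2$ is that of the prolate spheroidal wave functions.

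## 1. Introduction

A Fourier series resolves a periodic oscillation with two degrees of freedom per wavelength. The Fourier extension (FE) technique seeks the same efficiency for non-periodic functions on $[-1,1]$, by fitting a series that is periodic on a larger interval $[-T,T]$. The fit is ill-conditioned, and it is normally regularised by discarding the singular values below a cutoff $\tau$ [2, 6].

Lyon gave a fast algorithm for $T=2$ [11], and Matthysen and Huybrechs removed the restriction on $T$ [12]. Their main motivation is resolution: the number of modes per wavelength tends to 2 as $T\to1$ [1]. They suggest that fast algorithms make it worthwhile to let $T$ vary with the size of the problem. However, convergence slows down as the extension shrinks, and first-order resolution constants do not say where the two effects balance.

In this paper we find the balance. Write $\lambda=\log(1/\tau)$, and consider all functions of unit energy with frequencies up to $\pi\omega$. We assume that $\lambda\to\infty$, that $\lambda=o(\omega)$, and that the data are continuous or oversampled by a fixed factor. For $0<\alpha<1$, the least number of modes that gives a residual $\tau^\alpha$, and the corresponding extension length, are
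$$N=2\omega+\Big(\frac{4\sqrt2}{\pi}\,q+o(1)\Big)\sqrt{\omega\lambda},\qquad T=1+\Big(\frac{\sqrt2}{\pi}\,q+o(1)\Big)\sqrt{\frac\lambda\omega}, \tag{1.1}$$
where $q=q(\alpha)\in(0,1]$ is given by the semicircle law,
$$\frac4\pi\int_0^{q}\sqrt{1-t^2}\,dt=\alpha . \tag{1.2}$$
The same formulas hold with $q=1$ for a residual $15\tau$.

An upper bound of this order is what one expects from multiplying by a smooth window, as in [6]. The contribution here is the sharp constant, and a lower bound that holds for all $T$ and for all solvers with a given bound on the coefficients. For comparison, at a fixed tolerance the prolate spheroidal wave functions need only $2\omega+O(\log\omega)$ terms [10].

This gap can be closed in a different way. We keep any fixed $T>1$, for instance $T=2$, and omit a fraction of about $1-1/T$ of the modes according to an explicit rule. The remaining modes attain the prolate count to second order as $\tau\to0$, with bounded coefficients.

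Throughout we count modes, not samples. For sampled data, accuracy means the residual of the least squares system, which is the quantity that the algorithms of [12] aim to make small.

### 1.1. Overview of the paper

The problem and the relevant earlier results are stated in §2. In §3 we derive two-sided, non-asymptotic bounds for the regularised error. These are transferred to the truncated SVD and optimised over $T$ in §4, where (1.1) is proved as Theorem 6. The construction with fewer modes is Theorem 7 in §5.

## 2. Fourier extensions of bandlimited functions

### 2.1. Problem formulation

We say that $e^{i\pi\xi x}$ has frequency $\xi$. The norms of $L^2(\mathbb R)$ and $L^2(-t,t)$ are written $\|\cdot\|$ and $\|\cdot\|_{[t]}$, and vectors carry the Euclidean norm. The functions to be approximated form the set
$$\mathcal B_\omega=\Big\{f(x)=2^{-1/2}\int_{-\omega}^{\omega}F(\xi)e^{i\pi\xi x}\,d\xi\ :\ \|f\|=\|F\|\le1\Big\},\qquad \omega\ge1 .$$
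For $T>1$ and $N=2n+1$, the approximations are
$$g=\sum_{|k|\le n}a_k\phi_k,\qquad \phi_k(x)=(2T)^{-1/2}e^{i\pi kx/T},\qquad \|g\|_{[T]}=\|a\| .$$
We take $\tau=e^{-\lambda}$ with $\lambda\ge2$.

**Discrete Fourier extensions.** As in [12], the samples are taken at $l/m$ for $|l|\le m$, and the FFT length $2Tm$ is an integer. The system is $Aa\approx b$, with $A_{lk}=m^{-1/2}\phi_k(l/m)$ and $b_l=m^{-1/2}f(l/m)$. Its residual is
$$\|b-Aa\|=|f-g|_m,\qquad\text{where}\quad |u|_m^2=\frac1m\sum_{|l|\le m}|u(l/m)|^2 .$$
We always have $m>\omega$. The sampling theorem then gives $\|b\|\le1$ for $f\in\mathcal B_\omega$.

**Continuous Fourier extensions.** We include these as the case $m=\infty$. Then $T>1$ is arbitrary, $|u|_m$ means $\|u\|_{[1]}$, $b$ is the restriction of $f$, and $A$ maps $a$ to $g\in L^2(-1,1)$. A cutoff $\tau$ for $A$ is a cutoff $\tau^2$ for the Gram matrix.

**Two measures of accuracy.** Let $r_\tau(f)$ be the residual of the truncated SVD solution, which keeps the singular values above $\tau$. Let
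$$e_\tau(f)=\min_a\big(\|b-Aa\|^2+\tau^2\|a\|^2\big)^{1/2}$$
be the regularised error. The suprema of $r_\tau$ and $e_\tau$ over $\mathcal B_\omega$ are denoted by $\mathcal R_\tau$ and $\mathcal E_\tau$.

The second measure does not refer to a solver. If any method, linear or not, achieves a residual at most $\varepsilon$ with $\|a\|\le\varepsilon/\tau$ on all of $\mathcal B_\omega$, then $\mathcal E_\tau\le\sqrt2\,\varepsilon$. Its role as a model for the accuracy attainable in finite precision is discussed in [7].

Let $b_\sigma$ be the component of $b$ in the eigenspace of $AA^*$ with eigenvalue $\sigma^2$, including $\sigma=0$. Then
$$r_\tau^2=\sum_{\sigma\le\tau}\|b_\sigma\|^2,\qquad e_\tau^2=\sum_\sigma\frac{\tau^2}{\sigma^2+\tau^2}\|b_\sigma\|^2 .$$
Comparing the sums term by term gives, for $0<\tau'<\tau$,
$$\mathcal R_\tau\le\sqrt2\,\mathcal E_\tau,\qquad \mathcal E_\tau\le1,\qquad \mathcal E_{\tau'}^2\le\mathcal R_\tau^2+2(\tau'/\tau)^2\,\mathcal E_\tau^2 . \tag{2.1}$$

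### 2.2. Previous results on resolution

Adcock and Huybrechs [1] proved that the unregularised continuous FE begins to converge with at most $2T\sin(\pi/2T)$ modes per wavelength. For computed extensions they observed about $2T$. To approach the value 2 they let $T$ depend on $N$. The rule quoted in [12, §2.3] for a tolerance $\epsilon_{\rm tol}$ has
$$T-1=O\big(\log(1/\epsilon_{\rm tol})/N\big). \tag{2.2}$$
Adcock and Ruan [3] studied the number of samples experimentally, and found that $T$ has little influence on it once the condition number is fixed.

More recently, Huang and Zhang [8] obtained two-sided bounds for the unregularised error, uniformly in $n$ and $T$, for waves with frequency between $0$ and $1/T$. Our problem is governed by the highest frequencies in the band, and by the cutoff.

The benchmark for any approximation space comes from prolate spheroidal wave theory. The least dimension of a subspace of $L^2(-1,1)$ within distance $\varepsilon$ of every $f\in\mathcal B_\omega$ is the number of prolate eigenvalues above $\varepsilon^2$. By the theorem of Landau and Widom [10], for fixed $0<\varepsilon<1$ this number is
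$$2\omega+\frac1{\pi^2}\log\frac{1-\varepsilon^2}{\varepsilon^2}\,\log\omega+o(\log\omega),\qquad\omega\to\infty . \tag{2.3}$$
Efficient spaces of exponentials with freely chosen real frequencies are constructed in [5, 16]. The fast Slepian transform [9] achieves a logarithmic overhead by adding a low-rank correction to a Fourier basis. In §5 we use only the modes $\phi_k$ themselves.

### 2.3. Localisation

We need a standard filter. Given a compact interval $P$ and a width $\beta>0$, put
$$K=\lceil\lambda\rceil,\qquad\delta=2K/\beta .$$
Let $\hat\kappa$ be the indicator of $P+[-\beta/2,\beta/2]$, convolved $K$ times with the uniform probability density on $[-\beta/2K,\beta/2K]$. Let $\kappa(x)=\frac12\int\hat\kappa(\xi)e^{i\pi\xi x}d\xi$.

Convolution with $\kappa$ multiplies frequency $\xi$ by $\hat\kappa(\xi)\in[0,1]$. This factor is 1 on $P$ and 0 outside $P+[-\beta,\beta]$. Moreover $|\kappa(x)|\le(\pi|x|)^{-1}(\delta/\pi|x|)^K$, so
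$$|\kappa(x)|\le\kappa^\sharp(x):=\frac{\tau\,\delta^K}{\pi|x|^{K+1}},\qquad|x|\ge\delta .$$
Set $\kappa^\sharp=0$ on $(-\delta,\delta)$. For any real $m\ge\beta$, monotonicity on each half-line gives
$$\int\kappa^\sharp=\frac{2\tau}{\pi K}\le\tau,\qquad \frac1m\sum_{l\in\mathbb Z}\kappa^\sharp(x-l/m)\le\frac{2\tau}{\pi K}+\frac{2\tau}{\pi m\delta}\le\tau . \tag{2.4}$$

Suppose that $P=[-p,p]$ and $p+\beta\le m$. If $u$ is an $L^2$ function or a trigonometric polynomial with frequencies in $P$, Poisson summation gives
$$u=\kappa*u=\frac1m\sum_{l\in\mathbb Z}u(l/m)\,\kappa(\cdot-l/m). \tag{2.5}$$
Give each grid point the weight $1/m$. Sampling is an isometry on $L^2$ functions with frequencies in $[-m,m]$, so $v\mapsto((\kappa*v)(l/m))_l$ is a contraction from $L^2(\mathbb R)$ to the grid. Its adjoint, the synthesis operator in (2.5), is a contraction too.

**Lemma 1.** *Let $u=f-g$, where $f\in L^2(\mathbb R)$ and $g$ is $2T$-periodic, and let $B=\|f\|+\|g\|_{[T]}<\infty$.*

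*(a) For $0<t\le T$, we have $\|\kappa*u\|_{[t]}\le\|u\|_{[t+\delta]}+\tau B$.*

*(b) If $f$ and $g$ have frequencies in $[-p,p]$ and $p+\beta\le m$, then*
$$|u|_m\le\|u\|_{[1+\delta]}+\tau B,\qquad\text{and, if }\delta<1,\qquad\|u\|_{[1-\delta]}\le|u|_m+\tau B .$$

*Proof.* (a) Split $u$ into its parts inside and outside $[-t-\delta,t+\delta]$. Convolution with $\kappa$ is a contraction on the first part. On $[-t,t]$, the second part contributes at most $\kappa^\sharp*|f|+\kappa^\sharp*|g|$. Apply Young's inequality on the line to $|f|$, and on the circle $\mathbb R/2T\mathbb Z$ to $|g|$.

(b) The case $m=\infty$ is trivial. Otherwise take $P=[-p,p]$. For the first inequality, split the convolution in (2.5) at $\pm(1+\delta)$. For the second, split the sum at $|l|=m$. The inner parts are bounded by the two contractions above.

The outer parts have kernels bounded by $\kappa^\sharp$. By (2.4) and Schur's test, this kernel defines operators of norm at most $\tau$ between the grid and the continuum, both on the line and on the circle. Finally, since $p<m$, the norm of $f$ on the full grid is $\|f\|$, and that of $g$ on one period of the grid is $\|g\|_{[T]}$. ∎

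## 3. The regularised error

An extension has two margins: the spare length $T-1$, and the number of spare modes at each end of the band,
$$\Delta=n-T\omega .$$
In this section we express $\mathcal E_\tau$ in terms of both.

### 3.1. The exponent

For $0<\eta<\pi$ and $s>0$, the harmonic measure of the arc $\{e^{i\theta}:|\theta|<\eta\}$ at the point $e^{-s}$ of the unit disc is
$$h(s,\eta)=\frac2\pi\arctan\Big(\tan\frac\eta2\,\coth\frac s2\Big).$$
For $y\ge0$ and $\rho\ge0$, define
$$\psi(y,\eta)=\inf_{s>0}\big(ys+h(s,\eta)\big),\qquad S(\rho)=\frac4\pi\int_0^{\min(1,\sqrt\rho)}\sqrt{1-t^2}\,dt .$$

**Lemma 2.**

*(i) The function $\psi$ is continuous and nondecreasing in $y$, with $0\le\psi\le1$. It is jointly continuous in $(y,\eta)$, and $\psi(ty,\eta)\le t\,\psi(y,\eta)$ for $t\ge1$.*

*(ii) We have $\psi(y,\eta)=1$ if and only if $y\ge\pi^{-1}\cot(\eta/2)$.*

*(iii) For $\eta\le1$, we have $S(\pi y\eta/2)\le\psi(y,\eta)\le S(\pi y\eta/2)+\eta$.*

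*Proof.* (i) The inequalities follow from $h\ge0$ and $h(0+,\eta)=1$. As a function of $y$, $\psi$ is concave, nondecreasing and upper semicontinuous, hence continuous. The function $v\mapsto\arctan e^v$ has Lipschitz constant $1/2$, so $h$ is continuous in $\eta$ uniformly in $s$. This gives joint continuity.

(ii) We compute $\partial_sh=-\pi^{-1}\sin\eta/(\cosh s-\cos\eta)$. Thus $h$ is convex in $s$, with slope $-\pi^{-1}\cot(\eta/2)$ at $s=0$.

(iii) Put $s=\eta v$ and $t=\tan(\eta/2)\ge\eta/2$. From $1/z\le\coth z\le1+1/z$ we get
$$\frac1v\le t\coth\frac s2\le\frac{2t}{\eta v}+t .$$
Hence $h(s,\eta)-\frac2\pi\operatorname{arccot}v$ lies between $0$ and $t+\frac12\log(2t/\eta)$, and the latter is at most $\eta$. It remains to note that
$$\inf_{v>0}\frac2\pi\big(\rho v+\operatorname{arccot}v\big)=S(\rho).$$
For $0<\rho<1$ the minimum is at $v=\sqrt{(1-\rho)/\rho}$, with value $\frac2\pi\big(\sqrt{\rho(1-\rho)}+\arcsin\sqrt\rho\,\big)$. For $\rho=0$ and $\rho\ge1$ the infimum is approached as $v\to\infty$ and $v\to0$, respectively. ∎

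### 3.2. A one-sided problem

We first allow all modes with $k\ge-n$. For $0<t<T$, let
$$d_t(f)^2=\min_g\Big(\int_{|x|<t}|f-g|^2+\tau^2\int_{t<|x|<T}|f-g|^2\Big),$$
where $g$ ranges over the closed span of these modes in $L^2(-T,T)$. The weight can be absorbed into an outer function. This is the classical device of Szegő and Carleman; see Patil [13] for its use with a two-valued weight. Put
$$\eta(t)=\pi(1-t/T).$$

**Lemma 3.** *If $0\le\Delta\le T\omega$, then*
$$\frac1{66\lambda}\,\tau^{\psi((\Delta+2)/\lambda,\ \eta(t))}\le\sup_{f\in\mathcal B_\omega}d_t(f)\le\tau^{\psi(\Delta/\lambda,\ \eta(t))}.$$

*Proof.* Use the variable $\theta=\pi(1+x/T)$, which scales all norms by the same factor. With $\nu=T\omega$, we may write
$$f(\theta)=(2\pi)^{-1/2}\int_{-\nu}^{\nu}F(\xi)e^{i\xi\theta}d\xi,\qquad\|F\|=\|f\| .$$
The region $t<|x|<T$ becomes the part of $(0,2\pi)$ within $\eta=\eta(t)$ of the endpoints.

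Let $W$ be the outer function in the unit disc with $W(0)>0$ whose boundary modulus is $\tau$ on the arc $|\theta|<\eta$ and 1 elsewhere. By symmetry $W$ is positive on $(-1,1)$, so $W(e^{-s})=e^{-\lambda h(s,\eta)}$. Both $W$ and $1/W$ are bounded, so multiplication by $W$ maps $z^{-n}H^2$ onto itself. Therefore $d_t(f)$ is the distance from $Wf$ to this space:
$$d_t(f)^2=\frac1{2\pi}\sum_{j\ge1}|I_j|^2,\qquad I_j=\int_0^{2\pi}f(\theta)\,W(e^{i\theta})\,e^{i(n+j)\theta}\,d\theta .$$

The integrand is bounded and analytic in the half-strip above $[0,2\pi]$. It decays exponentially there, because $n+j>\nu$. Moving the contour to the two vertical sides gives
$$I_j=i\int_0^\infty V(s)\,e^{-\Delta s-\lambda h(s,\eta)}\,e^{-js}\,ds, \tag{3.1}$$
where
$$V(s)=e^{-\nu s}\big(f(is)-f(2\pi+is)\big)=\frac1{\sqrt{2\pi}}\int_{-\nu}^{\nu}F(\xi)\big(1-e^{2\pi i\xi}\big)e^{-(\xi+\nu)s}\,d\xi .$$

*Upper bound.* The Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$, so $\|V\|^2\le2\|f\|^2$. The functions $e^{-js}$, $j\ge1$, have Gram matrix $1/(j+k)$, whose norm is at most $\pi$ by Hilbert's inequality. Thus (3.1) gives
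$$d_t(f)^2\le\frac1{2\pi}\cdot\pi\cdot2\|f\|^2\cdot\sup_{s>0}e^{-2\Delta s-2\lambda h(s,\eta)}=\tau^{2\psi(\Delta/\lambda,\eta)}\|f\|^2 .$$

*Lower bound.* Let $Y=\lfloor\Delta/\lambda\rfloor+1\le2\nu$ and $D=\Delta+2Y$. Choose $F(\xi)=1-e^{-2\pi i\xi}$ on $[-\nu,-\nu+Y]$, and $F=0$ elsewhere. Since $Y$ is an integer,
$$\|F\|^2=2Y,\qquad V(s)\ge(2\pi)^{-1/2}\,2Ye^{-Ys}.$$
In particular there is no cancellation in (3.1). As $h$ decreases in $s$, we have for every $s_0>0$
$$\int_{s_0}^\infty e^{-Ds-\lambda h(s,\eta)}ds\ge D^{-1}e^{-Ds_0-\lambda h(s_0,\eta)} .$$
Hence $|I_j|\ge(2\pi)^{-1/2}(2Y/D)\,\tau^{\psi(D/\lambda,\eta)}$ for $1\le j\le Y$. Summing over these $j$ gives
$$\frac{d_t(f)}{\|f\|}\ge\frac{Y}{\sqrt2\,\pi D}\,\tau^{\psi(D/\lambda,\eta)} .$$
Now $D/Y\le\lambda+2\le2\lambda$. Also $D\le(1+2/\lambda)(\Delta+2)$, so Lemma 2(i) gives
$$\psi(D/\lambda,\eta)\le\psi((\Delta+2)/\lambda,\eta)+2/\lambda .$$
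The claim follows because $2\sqrt2\,\pi e^2<66$. ∎

### 3.3. Two-sided bounds

Filtering turns a one-sided approximation into a Fourier extension, at the cost of a small change in the interval.

**Theorem 4.** *Let $0\le\Delta\le T\omega$ and $n/T<m\le\infty$. Put $\beta=\min(\omega,\,m-n/T)$ and $\delta=2\lceil\lambda\rceil/\beta$. Then*
$$\mathcal E_\tau\ \ge\ \frac1{150\lambda}\,\tau^{\psi((\Delta+2)/\lambda,\ \eta(1-\delta))}-\tau\qquad\text{if }\delta<1, \tag{3.2}$$
$$\mathcal E_\tau\ \le\ 10\,\tau^{\psi(\Delta/\lambda,\ \eta(1+2\delta))}\qquad\text{if }1+2\delta<T. \tag{3.3}$$

*Proof.* Let $f\in\mathcal B_\omega$, and let $g$ attain $e_\tau(f)$. By Lemma 1(b) with $p=n/T$,
$$d_{1-\delta}(f)\le\|f-g\|_{[1-\delta]}+\tau(1+\|a\|)\le|f-g|_m+2\tau(1+\|a\|)\le\sqrt5\,e_\tau(f)+2\tau .$$
Together with Lemma 3, this proves (3.2).

For (3.3), put $E=\tau^{\psi(\Delta/\lambda,\,\eta(1+2\delta))}\ge\tau$. Split $f=f_-+f_+$ into negative and positive frequencies. Let $g_1$ attain $d_{1+2\delta}(f_-)$. Lemma 3 gives
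$$\|f_--g_1\|_{[1+2\delta]}\le E\|f_-\|,\qquad\tau\|g_1\|_{[T]}\le2E\|f_-\| .$$
Take the filter with $P=[-\omega,0]$, and put $g_-=\kappa*g_1$. Since $\beta\le\omega\le n/T$, this function contains only modes with $|k|\le n$. Its norm is at most that of $g_1$. Moreover $f_--g_-=\kappa*(f_--g_1)$, so Lemma 1(a) gives
$$\|f_--g_-\|_{[1+\delta]}\le4E\|f_-\| .$$

Complex conjugation gives a corresponding $g_+$ for $f_+$. Since $\|f_-\|+\|f_+\|\le\sqrt2$, the sum $g=g_-+g_+$ satisfies
$$\|f-g\|_{[1+\delta]}\le4\sqrt2\,E,\qquad\tau\|g\|_{[T]}\le2\sqrt2\,E .$$
By Lemma 1(b), $|f-g|_m\le(6\sqrt2+1)E$. Finally, $(6\sqrt2+1)^2+8<100$. ∎

## 4. Varying the extension length

In this section, limits are taken along an arbitrary sequence of parameters such that
$$\lambda\to\infty,\qquad\lambda/\omega\to0,\qquad\gamma\omega\le m\le\infty, \tag{4.1}$$
where $\gamma>1$ is fixed. We write $\Delta_+=\max(\Delta,0)$.

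### 4.1. The residual of the truncated SVD

A lower bound on $\mathcal E_\tau$ does not by itself bound $\mathcal R_\tau$, since the truncated SVD might obtain a small residual from large coefficients. We rule this out by using Theorem 4 at two different cutoffs. For short extensions, the outcome depends only on the product of the two margins.

**Theorem 5.** *Assume (4.1).*

*(i) Suppose that $T\to1$, that $\Delta_+=o(\omega)$, and that*
$$\rho:=\frac{\pi^2\,\Delta_+(T-1)}{2\lambda}\to\rho_0<\infty .$$
*If $\rho_0<1$, then both $\mathcal R_\tau$ and $\mathcal E_\tau$ equal $\tau^{S(\rho_0)+o(1)}$. If $\rho_0>1$, then both are eventually at most $15\tau$.*

*(ii) Suppose that $T$ is fixed, that $\Delta\ge0$, and that $\Delta/\lambda\to y<\infty$. Put $y_T=\pi^{-1}\tan(\pi/2T)$. If $y<y_T$, then both quantities equal $\tau^{\psi(y,\,\pi-\pi/T)+o(1)}$, and the limiting exponent is less than 1. If $y>y_T$, then both are eventually at most $15\tau$.*

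*Proof.* Let $\psi_0=S(\rho_0)$ in case (i), and $\psi_0=\psi(y,\pi-\pi/T)$ in case (ii). Increasing $n$ can only decrease the regularised error. For lower bounds on that error we may therefore replace $n$ by $\max(n,\lceil T\omega\rceil)$, which replaces $\Delta$ by $\Delta_++O(1)$. Then $n/T=\omega+o(\omega)$. Hence Theorem 4 applies with $\delta=O(\lambda/\omega)$, for every cutoff $\tau^\vartheta$ with $1\le\vartheta\le2$.

We claim that, whenever the arguments are in the domain of $\psi$,
$$\psi\Big(\frac{\Delta_++O(1)}\lambda,\ \eta\big(1+O(\lambda/\omega)\big)\Big)\to\psi_0 . \tag{4.2}$$
In case (ii) this is continuity. In case (i) the second argument tends to zero, and $\pi/2$ times the product of the arguments is $\rho/T+O(\Delta_+/\omega)+o(1)$. This tends to $\rho_0$, so (4.2) follows from Lemma 2(iii).

*Upper bounds.* If $\rho_0=0$ in case (i), we use $\mathcal E_\tau\le1$. If $\rho_0>0$, then $\Delta>0$ eventually and $T-1$ is of order $\lambda/\Delta$, so $\delta=o(T-1)$. Then (3.3) applies, as it does in case (ii). In all cases
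$$\mathcal E_\tau\le\tau^{\psi_0+o(1)} . \tag{4.3}$$
If $\rho_0>1$ or $y>y_T$, the exponent in (3.3) is eventually exactly 1, by Lemma 2(iii) or 2(ii). The bounds on $\mathcal R_\tau$ follow from $\mathcal R_\tau\le\sqrt2\,\mathcal E_\tau$.

*Lower bounds.* Suppose that $\rho_0<1$ or $y<y_T$, so that $\psi_0<1$. Fix $\vartheta\in(1,2]$. We apply (3.2) with cutoff $\tau^\vartheta$, and use (4.2) and the monotonicity of $\psi$ in its first argument. The subtracted term $\tau^\vartheta$ is negligible, and we obtain
$$\mathcal E_{\tau^\vartheta}\ge\tau^{\vartheta\psi_0+o(1)} .$$
By (2.1) and (4.3),
$$\mathcal R_\tau^2\ge\tau^{2\vartheta\psi_0+o(1)}-\tau^{2(\vartheta-1+\psi_0)+o(1)} .$$
Since $\psi_0<1$, we have $\vartheta\psi_0<\vartheta-1+\psi_0$, so the first term dominates. Letting $\vartheta\downarrow1$ gives $\mathcal R_\tau\ge\tau^{\psi_0+o(1)}$. The same bound for $\mathcal E_\tau$ follows from (2.1). ∎

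**Remark 1.** For fixed $T$ and $n\ge T\omega$, part (ii) places the onset of full accuracy at
$$N=2T\omega+\Big(\frac2\pi\tan\frac\pi{2T}+o(1)\Big)\log\frac1\tau .$$

**Remark 2.** Suppose that $T$ follows the rule (2.2) with $\epsilon_{\rm tol}\ge\tau$, and that $N=(2+o(1))\omega$. Then $\rho_0=0$, so $\mathcal R_\tau=\tau^{o(1)}$. At two modes per wavelength, this rule delivers a vanishing fraction of the available digits in the worst case. This does not conflict with [1], where the resolution constant describes the onset of convergence.

### 4.2. The optimal length

Let $N_{\min}$ be the least $N$ for which some admissible $T>1$ gives $\mathcal R_\tau\le\varepsilon$.

**Theorem 6.** *Assume (4.1). Let $\varepsilon\ge15\tau$ and $\log\varepsilon/\log\tau\to\alpha\in(0,1]$, and let $q$ be given by (1.2). Then*
$$N_{\min}=2\omega+\Big(\frac{4\sqrt2}\pi\,q+o(1)\Big)\sqrt{\omega\lambda}\,.$$
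*Any sequence of pairs $(N,T)$ that meets the tolerance with $N$ of this asymptotic size satisfies*
$$T=1+\Big(\frac{\sqrt2}\pi\,q+o(1)\Big)\sqrt{\lambda/\omega}\,.$$
*Both statements also hold for the criterion $\mathcal E_\tau\le\varepsilon$.*

*Proof.* Note that $S(q^2)=\alpha$.

*Upper bound.* Fix $q'>q$, with $q'<1$ if $\alpha<1$. Take $T=1+(\sqrt2\,q'/\pi)\sqrt{\lambda/\omega}$, rounded up to a multiple of $1/2m$ when $m$ is finite. Take $n=\lceil T\omega+\omega(T-1)\rceil$. Then $\rho\to q'^2$, so by Theorem 5(i) both criteria are eventually met. Moreover,
$$N=2\omega+4\omega(T-1)+O(1)=2\omega+\frac{4\sqrt2}{\pi}\,q'\sqrt{\omega\lambda}+O(1).$$
Now let $q'\downarrow q$.

*Lower bound.* By the upper bound and (2.1), it suffices for either criterion to consider pairs with
$$N\le2\omega+O(\sqrt{\omega\lambda}),\qquad\mathcal R_\tau\le\sqrt2\,\varepsilon .$$

We first exclude long extensions. Put $\beta=8\lceil2\lambda\rceil$, so that Lemma 1 holds with $\tau^2$ in place of $\tau$ and with $\delta=1/4$. Suppose that $n/T<\omega-1-\beta$ along a subsequence. Let
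$$f(x)=2^{-1/2}\int_{\omega-1}^\omega e^{i\pi\xi x}d\xi .$$
This function lies in $\mathcal B_\omega$, and $\|f\|_{[1/2]}$ is a positive absolute constant. Its truncated SVD approximation $g$ has $\|a\|\le1/\tau$. The filter with $P=[\omega-1,\omega]$ reproduces $f$ and annihilates $g$. Eventually $\omega+\beta\le m$, so parts (a) and (b) of Lemma 1 give
$$\|f\|_{[1/2]}\le\|f-g\|_{[3/4]}+\tau^2(1+\tau^{-1})\le\sqrt2\,\varepsilon+2\tau^2(1+\tau^{-1})\to0 .$$
This is a contradiction.

Hence $n/T\ge\omega-O(\lambda)$. Together with the bound on $N$, this gives $T-1=O(\sqrt{\lambda/\omega})$ and $\Delta_+=O(\sqrt{\omega\lambda})$. In particular $\rho$ is bounded. If $\rho\to\rho_0<q^2$ along a subsequence, Theorem 5(i) gives $\mathcal R_\tau=\tau^{S(\rho_0)+o(1)}$ with $S(\rho_0)<\alpha$. This contradicts $\mathcal R_\tau\le\sqrt2\,\varepsilon$.

Therefore $\liminf\rho\ge q^2$, and eventually $\Delta>0$. We conclude from the identity
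$$N-2\omega=1+2\Delta+2\omega(T-1)=1+\frac{4\sqrt2}\pi\sqrt{\rho\,\omega\lambda}+2\Big(\sqrt\Delta-\sqrt{\omega(T-1)}\Big)^2 .$$
It gives the lower bound on $N$. Asymptotic equality forces $\rho\to q^2$ and $\Delta\sim\omega(T-1)$, which determines $T$. ∎

The constant $4\sqrt2\,q/\pi$ is approximately $0.356$, $0.727$, $1.143$ and $1.801$ for $\alpha=\frac14,\frac12,\frac34$ and $1$.

**Remark 3.** The theorem holds along every sequence satisfying (4.1), so its error terms are small as soon as $\lambda$ and $\omega/\lambda$ are large. In particular, for $\varepsilon=\tau^\alpha$ with $0<\alpha<1$ and any sufficiently small *fixed* $\tau$, the excess $N_{\min}-2\omega$ has exact order $\sqrt\omega$ as $\omega\to\infty$.

**Remark 4.** Both $r_\tau$ and $e_\tau$ are seminorms. By Minkowski's inequality, their suprema over the single waves $e^{i\pi\xi x}$, $|\xi|\le\omega$, are at least $\omega^{-1/2}$ times those over $\mathcal B_\omega$. If $\lambda/\log\omega\to\infty$, the lower bound on $N$ therefore also applies to resolving all these waves.

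## 5. Thinning the frequencies

By Theorem 6, no extension length reaches the prolate count (2.3). We now fix $T$ and keep only the modes $\phi_k$ with $k$ in a set $\Lambda\subset\mathbb Z$. The quantities $\mathcal E_\tau$ and $\mathcal R_\tau$ refer to the corresponding columns of $A$, and (2.1) still holds.

**Theorem 7.** *Let $T>1$ and $\gamma>1$. There is a constant $C=C(T,\gamma)$ with the following property. For all $\lambda\ge2$ and $\omega\ge C\lambda$, there is a set $\Lambda$ of integers $|k|\le T\omega+C\lambda$ with*
$$|\Lambda|\le2\omega+\frac2{\pi^2}\,\lambda\log\frac\omega\lambda+C\lambda,$$
*for which $\mathcal E_\tau\le C\tau$ and $\mathcal R_\tau\le C\tau$. This holds for $m=\infty$, and for every $m\ge\gamma\omega$ such that $2Tm$ is an integer.*

The bound $\mathcal E_\tau\le C\tau$ says that a residual $C\tau$ is reached with $\|a\|\le C$. For $m=\infty$ and $\varepsilon=C\tau$, the coefficient of $\log\omega$ is $\frac2{\pi^2}\log(C/\varepsilon)$. As $\varepsilon\to0$, its ratio to the coefficient in (2.3) tends to 1. Hence the constant $2/\pi^2$ cannot be lowered by any approximation space.

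The proof occupies the rest of this section. Until its last paragraph we take $m=\infty$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $T$. They can be chosen uniformly for $T$ in compact subsets of $(1,\infty)$.

### 5.1. Choice of the frequencies

In the plane slit along $(-\infty,-\omega]$ and $[\omega,\infty)$, define
$$\Phi(\zeta)=\pi\zeta+\frac\lambda\pi\log\frac{\omega+\zeta}{\omega-\zeta}.$$
A phase of this form is familiar from the asymptotics of prolate functions in the plunge region [15]. Both terms have imaginary parts with the sign of $\operatorname{Im}\zeta$. On either side of the slits $|\operatorname{Im}\Phi|=\lambda$, and
$$|\operatorname{Im}\Phi(\zeta)|\ge\pi|\operatorname{Im}\zeta|+\lambda/2,\qquad|\zeta|>\omega . \tag{5.1}$$

The zeros of $\sin\Phi$ are thus the points $\xi_j\in(-\omega,\omega)$ with $\Phi(\xi_j)=\pi j$, $j\in\mathbb Z$. On this interval $\Phi'$ increases with $|\xi|$, and
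$$\pi\le\Phi'(\xi)\le\pi+\frac{2\lambda}{\pi(\omega-|\xi|)} .$$
In particular, consecutive zeros are at most 1 apart.

Fix an integer $\ell\ge1$ with $1+1/\ell<T$. Put $H=C_0\lambda$ and assume $\omega\ge4H$. We choose $C_0\ge4$ so large that $H\ge2\lceil\lambda\rceil/(T-1)$, and that consecutive zeros in $|\xi|\le\omega-H/2$ satisfy
$$\xi_{j+1}-\xi_j\ge\max\big(\tfrac12,\ (1+1/\ell)/T\big). \tag{5.2}$$
Let $J$ be the largest index with $\xi_J\le\omega-H$.

We round the zeros with $|j|\le J$ to the lattice $\mathbb Z/T$ in such a way that the errors do not accumulate. Controlling perturbations on average is an idea of Avdonin [4], which Seip [14] used to extract Riesz bases of exponentials from denser sets. Put
$$\mu_j=\frac{\lfloor T\xi_j+v_j\rfloor}T,\qquad D_j=\sum_{i=-J}^j(\mu_i-\xi_i),$$
where $v_{-J}=0$ and
$$v_{j+1}=\begin{cases}\max(v_j-1/\ell,\,0)&\text{if }D_j>0,\\ \min(v_j+1/\ell,\,1)&\text{if }D_j\le0.\end{cases}$$

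Then $|\mu_j-\xi_j|\le1/T$, and (5.2) gives $\mu_{j+1}-\mu_j\ge1/T$. If $D_j$ stays positive for $\ell$ steps, then $v_j$ reaches 0. From then on $\mu_j\le\xi_j$ for as long as $D_j$ remains positive. The symmetric argument applies when $D_j\le0$. Hence
$$|D_j|\le\ell+1 . \tag{5.3}$$
For $|j|>J$ we put $\mu_j=\xi_j$. By (5.2), the gaps $\mu_{J+1}-\mu_J$ and $\mu_{-J}-\mu_{-J-1}$ are at least $1/(\ell T)$.

Near the ends of the band we keep every mode:
$$\Lambda=\{T\mu_j:|j|\le J\}\cup\Lambda_e,\qquad\Lambda_e=\{k\in\mathbb Z:\ \omega-3H\le|k|/T\le\omega+H\}.$$
We have $2J\le2\Phi(\omega-H)/\pi\le2\omega+\frac2{\pi^2}\lambda\log(2\omega/H)$ and $|\Lambda_e|\le C\lambda$. So $\Lambda$ has the required size and range.

### 5.2. The generating function

Define
$$Q(\zeta)=\prod_{|j|\le J}\frac{\zeta-\mu_j}{\zeta-\xi_j},\qquad G=Q\sin\Phi .$$
The function $G$ is analytic in the slit plane. Its zeros are the points $\mu_j$, $j\in\mathbb Z$, and they are simple.

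**Lemma 8.** *The following estimates hold.*

*(i) $|Q(\zeta)|\asymp1$ for $|\zeta|\ge\omega-H/2$.*

*(ii) $|G(\xi)|\asymp\min\big(1,\ \min_j|\xi-\mu_j|\big)$ for real $|\xi|\le\omega-H+1$.*

*(iii) $|G'(\mu_j)|\ge c\,\Phi'(\mu_j)$ for all $j\in\mathbb Z$.*

*Proof.* Given $\zeta$, call an index $j$ far if $|\xi_j-\operatorname{Re}\zeta|>2$, and near otherwise. For a far index,
$$\log\frac{\zeta-\mu_j}{\zeta-\xi_j}=-\frac{\mu_j-\xi_j}{\zeta-\xi_j}+O\big(|\zeta-\xi_j|^{-2}\big).$$
The remainders for $|j|\le J$ have a bounded sum, by (5.2). On each half-line $\pm(y-\operatorname{Re}\zeta)>2$, the function $y\mapsto1/(\zeta-y)$ has modulus and total variation at most $1/2$. Summation by parts and (5.3) therefore bound the sum of the main terms. Thus the product of the far factors of $Q$ has modulus $\asymp1$, for every $\zeta$.

There are at most nine near factors in $Q$. In (i), each has modulus between $3/4$ and $5/4$, because $H\ge8$.

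In (ii) we have $\Phi'\asymp1$ nearby, so $|\sin\Phi(\xi)|\asymp\min_j|\xi-\xi_j|$. We may include the near indices with $|j|>J$ in $Q$, since their factors equal 1. The near $\xi_j$ are uniformly separated, and so are the near $\mu_j$. Hence
$$\prod_{\rm near}|\xi-\xi_j|\asymp\min_j|\xi-\xi_j|,\qquad\prod_{\rm near}|\xi-\mu_j|\asymp\min\big(1,\ \min_j|\xi-\mu_j|\big).$$
This proves (ii), and also (iii) for $|j|\le J$.

For $|j|>J$ we have $|G'(\mu_j)|=|Q(\mu_j)|\,\Phi'(\mu_j)$. Here $|Q(\mu_j)|\ge c$, because $\mu_j$ is at distance at least $1/(\ell T)$ from every $\mu_i$ with $|i|\le J$. ∎

### 5.3. A sampling inequality

**Lemma 9.** *Let $u\in L^2(-1,1)$, and put*
$$U(\zeta)=2^{-1/2}\int_{-1}^1u(x)e^{-i\pi\zeta x}dx,\qquad X=\Big(\sum_{k\in\Lambda}|U(k/T)|^2\Big)^{1/2}+\tau\|U\| .$$
*Then $\|U\|_{[\omega]}\le CX$.*

*Proof.* We divide $[-\omega,\omega]$ into $I=\{|\xi|\le\omega-2H\}$ and $Z=\{\omega-2H\le|\xi|\le\omega\}$.

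*The ends.* The function $U$ has frequencies in $[-1,1]$. Apply (2.5) to it with sampling rate $T$ in place of $m$, and with $\beta=2\lceil\lambda\rceil/H\le T-1$, so that $\delta=H$. Write $U=U_1+U_2$, where $U_1$ collects the terms with index in $\Lambda_e$.

The contraction property and Bernstein's inequality bound $U_1$ and $U_1'$. The sample points in $U_2$ are at distance at least $H$ from $Z$, so we may use the Cauchy–Schwarz inequality, (2.4) and $\kappa^\sharp\le\tau/H$. This gives
$$\|U_1\|+\|U_1'\|\le CX,\qquad\sup_Z|U_2|\le\tau H^{-1/2}\|U\| .$$
Since $Z$ has length $4H$, we get $\|U\|_{L^2(Z)}\le CX$.

For $j>J$ we have $1/\Phi'(\xi_j)\le\xi_j-\xi_{j-1}\le1$, and
$$(\xi_j-\xi_{j-1})\,|U_1(\xi_j)|\le\int_{\xi_{j-1}}^{\xi_j}\big(|U_1|+|U_1'|\big).$$
The symmetric estimates hold for $j<-J$. Therefore
$$\sum_{|j|>J}\frac{|U(\mu_j)|}{\Phi'(\mu_j)}\le\int_Z\big(|U_1|+|U_1'|\big)+4H\sup_Z|U_2|\le CH^{1/2}X . \tag{5.4}$$

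*An interpolation formula.* Let $\xi\in I$ with $G(\xi)\ne0$. We integrate $U(\zeta)/\big(G(\zeta)(\zeta-\xi)\big)$ over the boundary of a large disc, from which the slits and two small discs around $\pm\omega$ have been removed.

On the large circle $|G(\zeta)|\ge ce^{\pi|\operatorname{Im}\zeta|}$, by (5.1) and Lemma 8(i). By the Riemann–Lebesgue lemma, $U(\zeta)e^{-\pi|\operatorname{Im}\zeta|}\to0$ as $|\zeta|\to\infty$. So this circle contributes nothing in the limit.

For the small circles, take the level curves of $|(\omega+\zeta)/(\omega-\zeta)|$ through the real points where $\Phi=\pm\pi(j+\frac12)$, and let $j\to\infty$. These circles shrink to $\pm\omega$. On them $\operatorname{Re}\Phi=\pm\pi(j+\frac12)+o(1)$, so $|G|\ge c$, and they contribute nothing either. The residue theorem gives
$$U(\xi)=\sum_{j\in\mathbb Z}\frac{U(\mu_j)}{G'(\mu_j)}\,\frac{G(\xi)}{\xi-\mu_j}+G(\xi)\int_{|y|>\omega}\frac{U(y)\,\chi(y)}{y-\xi}\,dy, \tag{5.5}$$
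where $2\pi i\chi$ is the jump of $1/G$ across the slits. There $|\sin\Phi|\ge\sinh\lambda$, so $|\chi|\le C\tau$. The series converges absolutely by (5.4) and Lemma 8(iii).

*The interior.* By Lemma 8(ii), $|G|\le C$ on $I$. We estimate three parts of (5.5) in $L^2(I)$.

1. The integral term has norm at most $C\tau\|U\|$, since the Hilbert transform is bounded on $L^2$.

2. For $|j|>J$, the function $1/(\xi-\mu_j)$ has norm at most $H^{-1/2}$ on $I$. By Lemma 8(iii) and (5.4), these terms contribute at most $CX$.

3. For $|j|\le J$, put $z_j=U(\mu_j)/G'(\mu_j)$, so that $\|z\|\le CX$. By Lemma 8(ii),
$$\frac{G(\xi)}{\xi-\mu_j}=\frac{G(\xi)}{\xi-\mu_j+i}+O\Big(\frac1{1+|\xi-\mu_j|^2}\Big).$$
The remainders contribute at most $C\|z\|$, by Schur's test. For the main terms,
$$\sum_{|j|\le J}\frac{z_j}{\xi-\mu_j+i}=-i\int_0^\infty e^{i\xi t}e^{-t}\sum_{|j|\le J}z_je^{-i\mu_jt}\,dt .$$
The $T\mu_j$ are distinct integers, so the inner sum has period $2\pi T$ and mean square $\|z\|^2$. By Plancherel's theorem the left side has norm at most $C\|z\|$.

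Thus $\|U\|_{L^2(I)}\le CX$. ∎

*Proof of Theorem 7.* Let $m=\infty$ and $f\in\mathcal B_\omega$. Let $a$ attain $e=e_\tau(f)$, and put $u=b-Aa$. The normal equations read $A^*u=\tau^2a$. They give $e^2=\langle u,b\rangle$, and $U(k/T)=\sqrt T\,\tau^2a_k$ for $k\in\Lambda$. By Plancherel's theorem and Lemma 9,
$$e^2=\langle u,b\rangle\le\|U\|_{[\omega]}\le C\big(\tau^2\|a\|+\tau\|u\|_{[1]}\big)\le C\tau e .$$
Hence $\mathcal E_\tau\le C\tau$.

For finite $m$, put $\beta=(\gamma-1)\omega/2$ and $\delta=2\lceil\lambda\rceil/\beta$. Rescale $[-1-\delta,1+\delta]$ to $[-1,1]$, and apply the continuous result with
$$T'=T/(1+\delta),\qquad\omega'=(1+\delta)\omega=\omega+O(\lambda).$$
If $\omega/\lambda$ is large enough, then $T'\in[(1+T)/2,\,T]$, so the constants are uniform. We obtain a set $\Lambda$ of the stated size, independent of $m$. For each $f\in\mathcal B_\omega$ there is a combination $g$ of the modes $\phi_k$, $k\in\Lambda$, with
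$$\|f-g\|_{[1+\delta]}\le C\tau,\qquad\|g\|_{[T]}\le C .$$
The frequencies of $f$ and $g$ are at most $\omega+O(\lambda)\le m-\beta$ in modulus. Lemma 1(b) now gives $|f-g|_m\le C\tau$, so $\mathcal E_\tau\le C\tau$. The bound on $\mathcal R_\tau$ follows from (2.1). ∎

**Remark 5.** The thinned matrix is still a submatrix of a DFT matrix, so products with it can be computed by FFT. The fast solvers of [12] also rely on singular values that cluster at 0 and 1. We have not established such a profile for the thinned matrix, and make no claim about the cost of solving with it.

## References

1. B. Adcock and D. Huybrechs. On the resolution power of Fourier extensions for oscillatory functions. *J. Comput. Appl. Math.*, 260, 2014.
2. B. Adcock, D. Huybrechs and J. Martín-Vaquero. On the numerical stability of Fourier extensions. *Found. Comput. Math.*, 14, 2014.
3. B. Adcock and J. Ruan. Parameter selection and numerical approximation properties of Fourier extensions from fixed data. *J. Comput. Phys.*, 273, 2014.
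4. S. A. Avdonin. On the question of Riesz bases of exponential functions in $L^2$. *Vestnik Leningrad. Univ.*, 13, 1974.
5. G. Beylkin and L. Monzón. On generalized Gaussian quadratures for exponentials and their applications. *Appl. Comput. Harmon. Anal.*, 12, 2002.
6. J. P. Boyd. A comparison of numerical algorithms for Fourier extension of the first, second, and third kinds. *J. Comput. Phys.*, 178, 2002.
7. A. Herremans and D. Huybrechs. Function approximation in numerically rank-deficient bases. arXiv:2501.07470.
8. W. Huang and H. Zhang. Sharp rates for optimal recovery of bandlimited functions from localized oversampling. arXiv:2611.11461.
9. S. Karnik, Z. Zhu, M. B. Wakin, J. Romberg and M. A. Davenport. The fast Slepian transform. *Appl. Comput. Harmon. Anal.*, 46, 2019.
10. H. J. Landau and H. Widom. Eigenvalue distribution of time and frequency limiting. *J. Math. Anal. Appl.*, 77, 1980.
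11. M. Lyon. A fast algorithm for Fourier continuation. *SIAM J. Sci. Comput.*, 33, 2011.
12. R. Matthysen and D. Huybrechs. Fast algorithms for the computation of Fourier extensions of arbitrary length. *SIAM J. Sci. Comput.*, 38, 2016. arXiv:1509.00206.
13. D. J. Patil. Representation of $H^p$-functions. *Bull. Amer. Math. Soc.*, 78, 1972.
14. K. Seip. On the connection between exponential bases and certain related sequences in $L^2(-\pi,\pi)$. *J. Funct. Anal.*, 130, 1995.
15. D. Slepian. Some asymptotic expansions for prolate spheroidal wave functions. *J. Math. and Phys.*, 44, 1965.
16. H. Xiao, V. Rokhlin and N. Yarvin. Prolate spheroidal wavefunctions, quadrature and interpolation. *Inverse Problems*, 17, 2001.
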